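# Optimal Bayesian frequentist bounds for every linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An error bound for a regularized estimate can be certified under very different assumptions: each noise or prior variable may be Gaussian, merely symmetric, or arbitrary. Sign-perturbed sums and Bayesian frequentist bounds provide valid regions under such assumptions, but they leave open how small a valid region can be. This paper determines the smallest error bound that can be issued with high probability, for every linear model, every linear estimate and every assignment of the three assumptions to the variables. The upper and lower bounds match up to an arbitrarily small change of the confidence level, and up to constants that depend only on the level and on that change. No condition is placed on excitation, leverage, dimension or moments. The answer is the sum of two terms. The first is a convex program measuring the variance that can be hidden from the data. The second measures the errors hidden by cancellations among a few random signs, and it can be polynomially larger. For stable spline identification, symmetry of the prior already gives the Bayesian order for the whole impulse response, but gives no improvement in order for its individual tail coefficients.

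*Key words:* finite sample system identification; uncertainty quantification; sign-perturbed sums; kernel-based methods; lower bounds; anti-concentration

## 1 Introduction

Many problems in machine learning and system identification ask for a vector $\theta^0$, such as a sampled function or an impulse response, given noisy linear measurements $y$. Kernel-based methods [20] return

$$\hat\theta=\arg\min_\theta\ (y-A\theta)^\top\Sigma_v^{-1}(y-A\theta)+(\theta-\mu)^\top\Sigma_\theta^{-1}(\theta-\mu). \tag{1}$$

This is the posterior mean in a Gaussian model. The credible intervals of that model are short, but their coverage depends on the model being right.

Guarantees under other assumptions are available for bounded noise [16], for several non-Gaussian noise classes [24], and for unknown kernel hyperparameters [26]. The sign-perturbed sums (SPS) method [9] needs only independent symmetric noises. Building on [8], Baggio, Carè, Scampicchio and Pillonetto [2] extended SPS to Bayesian frequentist bounds (BFB). Their framework separates the information that shapes a region from the user's commitment to it. For each variable, the user may commit to its distribution, only to its symmetry, or to nothing.

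The price of withholding commitment is assessed in [2] by simulation. The size theory of sign perturbation methods has two limitations (denoted with SP-L):

- **SP-L1** Asymptotic shape [25], boundedness [7] and high-probability size [22,23] have been studied for particular algorithms. These results do not determine what the best algorithm could do on a given design.
- **SP-L2** Those results concern the whole parameter vector. For one coefficient, exact tests can be built from contrasts that remove the others [13], but this does not identify the shortest possible interval.

Optimality is well understood in another setting. With known Gaussian noise, moduli of continuity give the best intervals [11,5,1], and the best confidence balls are also known [17,3]. Convex programming extends to quadratic statistics [15] and to conservative variance estimation [14], a subject that goes back at least to [21]. For the present problem this theory has a different limitation:

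- **MC-L** It describes a model by means and covariances, or by tail bounds. A class of symmetric laws admits no such description, because two very large disturbances can cancel with probability $1/2$.

This paper resolves the three limitations together when the fully specified distributions are Gaussian. Theorem 1 gives the order of the optimal error bound for every design, target and pattern of commitment, and an algorithm that attains it. To our knowledge, no such characterization for arbitrary designs has been published even in the original SPS setting.

The main technical step is a structure result. If a law passes a certain list of tests with probability above $\alpha$, it splits into a bounded number of dominant signs and a remainder whose variance is certified by one quadratic form. The argument uses Odlyzko's subspace counting idea [19], the Littlewood–Offord inequality of Erdős [12], the invariance principle [18] and the Carbery–Wright inequality [6]. The separation of dominant and regular variables is borrowed from work on polynomial threshold functions [10]. The duality that produces the quadratic form follows the approach of [11,15].

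Section 2 states the problem, and Section 3 introduces the two quantities that govern it. Section 4 contains the algorithm and the main theorem. Section 5 gives a condition under which cancellations are harmless, and Section 6 treats regions with an arbitrary center. Section 7 applies the theory to system identification. The proofs are in the Appendix.

## 2 Problem statement

We use the model of [2],

$$y=A\theta^0+B\nu,\qquad \theta^0=\mu+C\omega, \tag{2}$$

where $y\in\mathbb R^n$, $\theta^0\in\mathbb R^m$, and $B,C$ are invertible. Put $\Sigma_v=BB^\top$, $\Sigma_\theta=CC^\top$ and $\Sigma_y=A\Sigma_\theta A^\top+\Sigma_v$. The indices of $\epsilon=(\nu,\omega)$ are divided into three sets $\mathcal A,\mathcal B,\mathcal F$, any of which may be empty.

**Assumption 1** *The blocks $\epsilon_{\mathcal A},\epsilon_{\mathcal B},\epsilon_{\mathcal F}$ are independent. The first is standard Gaussian. The second has independent components, each symmetric around zero. The third is arbitrary and may be deterministic.*

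Let $\mathcal P$ be the class of these laws, and let $M=\max\{|\mathcal B|,1\}$. The *nominal law* $\mathbb P_0$ is $\epsilon\sim\mathcal N(0,I)$. Thus $\mathbb P_0$ expresses the user's information and $\mathcal P$ the user's commitment.

**Remark 1** *SPS places $\nu$ in $\mathcal B$ and $\omega$ in $\mathcal F$. Heteroscedastic Gaussian regression places $\nu$ in $\mathcal B$ and $\omega$ in $\mathcal A$. The approach of [8] places both in $\mathcal B$. The second algorithm of [2] places $\omega$ and part of $\nu$ in $\mathcal F$.*

The target is $L\theta^0$ for a given matrix $L$. It may be one function value, a group of coefficients or the whole vector. The estimate is $\hat\theta=\mu+G(y-A\mu)$ for a fixed matrix $G$, which covers (1) and least squares. Define matrices $V$ and $R$ by

$$z=\Sigma_y^{-1/2}(y-A\mu)=V\epsilon,\qquad e=L(\theta^0-\hat\theta)=R\epsilon. \tag{3}$$

Then $VV^\top=I$. For the estimate (1), also $RV^\top=0$. The columns of $V$ are denoted by $v_i$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

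An *error bound of level $\alpha$* is a measurable, possibly randomized, function $r(y)\in[0,\infty]$ such that

$$\mathbb P\big(\|e\|\le r(y)\big)\ge1-\alpha\qquad\text{for all }\mathbb P\in\mathcal P. \tag{4}$$

Any region with coverage at least $1-\alpha$ gives such a bound, namely its largest distance from $L\hat\theta$. If the region contains the estimate, as required in [2], this distance is between half its diameter and its diameter. Our problem is to determine

$$d^*(\alpha,\gamma)=\inf\big\{d:\ \text{some } r \text{ satisfies (4) and } \mathbb P_0(r(y)>d)\le\gamma\big\}. \tag{5}$$

So coverage must hold for every admissible law, while size is measured with high probability under the nominal one.

## 3 Overview: two ways to hide an error

Let $t=\sqrt{\log(1/\gamma)}$. An event of nominal probability $\gamma$ stays unlikely under any law whose relative entropy from $\mathbb P_0$ is a small fraction of $t^2$. A bound that is small under $\mathbb P_0$ is therefore small under such a law too, and must cover the errors that the law produces.

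The first way to exploit this is to change variances. Let $\mathcal D$ be the set of positive semidefinite block diagonal matrices that are the identity on $\mathcal A$, diagonal on $\mathcal B$, and unrestricted on $\mathcal F$. The relative entropy of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is the convex function $\mathrm{KL}(\Sigma)=\frac12(\operatorname{tr}\Sigma-n-\log\det\Sigma)$. The *variance modulus* is given by the convex program

$$\rho(t)^2=\sup\big\{\operatorname{tr}RDR^\top:\ D\in\mathcal D,\ \mathrm{KL}(VDV^\top)\le t^2\big\}. \tag{6}$$

The second way is to rely on lucky signs. Let $s$ be a vector of independent uniform signs, and let $\circ$ be the componentwise product. The *cancellation modulus* $\kappa(u)$, $0<u\le1$, is the supremum of the $\tau\ge0$ for which

$$\mathbb P\big(\|V(a\circ s+b)\|\le1,\ \|R(a\circ s+b)\|\ge\tau\big)\ge u \tag{7}$$

for some fixed vectors $a$ supported on $\mathcal B$ and $b$ supported on $\mathcal F$. Such a disturbance may be conspicuous for most sign patterns. For a fraction $u$ of them it barely changes the data, yet causes an error of at least $\tau$.

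Each mechanism gives a lower bound on $d^*$. The substance of Theorem 1 is that no other mechanism matters.

## 4 Optimal bounds

Set $k=\lceil\log_2(1/\alpha)\rceil$ and $\bar k=k/\alpha^2$. Let $\kappa^\circ\le\kappa$ be defined as $\kappa$, but with at most $\bar k$ nonzero entries in $a$. Let $\Pi_E$ denote the orthogonal projection onto a subspace $E$. Let $P$ be the projection onto the orthogonal complement of $\operatorname{span}\{v_i:i\in\mathcal F\}$.

---

**Algorithm 1** Error bound of level $\alpha$, with parameters $\delta$ and $\gamma$

Compute $\rho=\rho(t)$ and a symmetric matrix $Q$ such that

$$\|Q\|_F\le t^{-1},\quad \|Q\|\le t^{-2},\quad \operatorname{tr}RDR^\top\le2\rho^2\big(1+\langle Q,VDV^\top-I\rangle\big)\ \ \forall D\in\mathcal D. \tag{8}$$

Define $q(z)=z^\top Qz-\operatorname{tr}Q$ and, for $S\subseteq\mathcal B$ with $|S|\le k$,

$$\mathcal W_S=\operatorname{span}\{v_i,\ Pv_i,\ Qv_i,\ QPv_i:\ i\in S\}.$$

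With $T=4\sqrt k\,t$, check whether

$$|q(z)|\le6\qquad\text{and}\qquad\max_{S}\|\Pi_{\mathcal W_S}z\|\le T. \tag{9}$$

If (9) holds, return $r(y)=\bar c\,[\rho+t\,\kappa^\circ(\alpha-\delta)]$, with $\bar c$ as in Theorem 1. Otherwise return $r(y)=\infty$.

---

Lemma 1 shows that $Q$ exists when $0<\rho<\infty$. If $\rho$ is $0$ or $\infty$, the algorithm simply returns $\rho$.

**Theorem 1 (Optimal size)** *Let $0<\delta<\alpha\le1/4$. There are constants $\underline c,\bar c>0$, depending only on $\alpha$ and $\delta$, with the following property. For every model (2), every $L$ and $G$, every partition $\mathcal A,\mathcal B,\mathcal F$, and every $0<\gamma\le\min\{1/M,\delta^2\}$,*

$$\underline c\,\big[\rho(t)+t\,\kappa(\alpha+\delta)\big]\ \le\ d^*(\alpha,\gamma)\ \le\ \bar c\,\big[\rho(t)+t\,\kappa^\circ(\alpha-\delta)\big], \tag{10}$$

*where $t=\sqrt{\log(1/\gamma)}$. Algorithm 1 attains the upper bound: it satisfies (4), and (9) holds with nominal probability at least $1-\gamma$.*

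The proof is in Section 9.2. Since $\kappa^\circ\le\kappa$, either modulus can be used on both sides of (10). In particular, if $\delta<\alpha/3$, the finite value returned by Algorithm 1 is at most a constant times $d^*(\alpha-2\delta,\gamma)$.

The lower bound applies to SPS and BFB regions built around $\hat\theta$. It uses only laws with densities, so excluding atoms from Assumption 1 would not change (10). The sizes of $\mathcal A$ and $\mathcal F$ play no role in the constants or in the condition on $\gamma$. A Gaussian process prior can therefore be sampled on an arbitrarily fine grid. Section 9.1 shows that the condition $\gamma\le1/M$ cannot simply be dropped.

Regarding computation, (8) is a semidefinite feasibility problem, and (9) involves at most $(M+1)^k$ projections, with $k=5$ for 95% bounds. Section 9.4 reduces $\kappa^\circ$, up to a constant, to polynomially many eigenvalue problems. The exponent of that polynomial and the constant $\bar c$ are large, and we make no claim of numerical competitiveness.

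## 5 When cancellations are harmless

The modulus $\rho$ involves only Gaussian laws. The next result gives a condition under which protection against all symmetric laws costs just a constant factor more.

**Corollary 1** *In the setting of Theorem 1, suppose that for some $\phi\in(0,1]$*

$$\|PVa\|^2\ge\phi^2\sum_i a_i^2\|v_i\|^2 \tag{11}$$

*for all $a$ supported on at most $\bar k$ indices of $\mathcal B$. Then $\underline c\,\rho(t)\le d^*(\alpha,\gamma)\le c'\rho(t)/\phi$, where $c'$ depends only on $\alpha$ and $\delta$.*

The proof is in Section 9.5. Consider $B=I$, with $\mathcal B$ consisting of the measurement noises. The Gram matrix of the vectors $Pv_i$, $i\in\mathcal B$, is then the identity minus a hat matrix. This is the least squares hat matrix in the SPS setting, and the regularized one in Gaussian regression. Since $\|v_i\|\le1$, condition (11) holds if its principal submatrices of order at most $\bar k$ have norm at most $1-\phi^2$. The leverages need not vanish, and $m$ may be proportional to $n$.

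## 6 Regions with an arbitrary center

One might hope to do much better by centering the region at a nonlinear estimate, for instance with hyperparameters tuned on the data. One might also ask for a small size only with fixed probability. Together these changes gain at most a factor of order $\sqrt{\log(2M)}$.

**Theorem 2** *Let $0<\delta<\alpha\le1/4$, and define $\rho,\kappa$ from the estimate (1). Let $\Theta(y)$ be any, possibly randomized, region that contains $L\theta^0$ with probability at least $1-\alpha$ under every law in $\mathcal P$. If $\mathbb P_0(\operatorname{diam}\Theta(y)>d)\le\delta$, then*

$$d\ge\max\Big\{\frac{\rho(1)}{100},\ \frac{\delta^2}{2}\,\kappa(\alpha+\delta)\Big\}.$$

The proof is in Section 9.3. Replacing $D$ by $I+t^{-2}(D-I)$ in (6) shows that $\rho(t)\le t\rho(1)$ for $t\ge1$. Now take $\delta<\alpha/3$ and $\gamma=\min\{1/M,\delta^2\}$. The finite value returned by Algorithm 1 is then at most a constant times $\sqrt{\log(2M)}\,d$, for every $d$ attained by a region of coverage $1-\alpha+2\delta$.

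## 7 Application to system identification

Let $\theta^0$ be an impulse response of length $m$, with $\mu=0$, $B=I$ and the noise in $\mathcal A$. Assume persistent excitation, $\eta_1nI\preceq A^\top A\preceq\eta_2nI$ with $\eta_1>0$. Use the estimate (1) with the stable spline kernel $[\Sigma_\theta]_{ij}=\lambda\beta^{\max(i,j)}$, where $\lambda>0$ and $0<\beta<1$. We factor it through the increments of the response:

$$\theta^0_j=\sum_{i\ge j}\sigma_i\omega_i,\qquad \sigma_i^2=\lambda\beta^i(1-\beta)\ \ (i<m),\qquad\sigma_m^2=\lambda\beta^m.$$

Placing $\omega$ in $\mathcal B$ commits the user only to independent symmetric increments. The guarantee then covers all values of $\lambda$ and $\beta$, every other decay profile, and heavy tails.

**Corollary 2** *Fix $\lambda,\beta,\eta_1,\eta_2$ and $\alpha\le1/4$. Let $n\to\infty$ with $(\log n)^2\le m\le n$. Let $K\asymp\log n$ be the least integer with $\sum_{j=K+1}^\infty\lambda\beta^j\le n^{-2}$. Then $d^*(\alpha,1/n)^2$ has the following exact orders.*

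| Target | $\omega$ Gaussian | $\omega$ symmetric | $\omega$ arbitrary |
|---|---|---|---|
| whole response $\theta^0$ | $\dfrac{\log n}{n}$ | $\dfrac{\log n}{n}$ | $\dfrac{\sqrt{m\log n}}{n}$ |
| coefficient $\theta^0_j$, $K<j\le m$ | $\beta^j$ | $\dfrac{\log n}{n}$ | $\dfrac{\log n}{n}$ |

*Moreover, for symmetric $\omega$ and target $\theta^0_j$ with $j\ge2K$, one has $\rho(t)^2=O(\log n/(nj))$.*

The proof is in Section 9.6. For the whole response, commitment to symmetry alone recovers the Bayesian order, whereas dropping all commitment loses a power of $m$.

For a tail coefficient, symmetry gains nothing in order. Two consecutive increments can cancel and leave an isolated spike. This effect exceeds the variance modulus by a factor of order at least $\sqrt j$, so both terms of (10) are needed.

The experiment in [2, Section 7] found that the bounds widen in the tail once the prior is no longer trusted. By Theorem 2, no method can keep them below the order $n^{-1/2}$ there.

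## 8 Conclusions

The smallest certifiable error in a linear model is governed by hidden variance and by cancellations among a bounded number of signs. This holds for all designs and for every combination of Gaussian, symmetric and arbitrary variables. The cost of each commitment can therefore be evaluated before data are collected.

Four restrictions remain. The constants are not sharp. Coverage is at least, rather than exactly, $1-\alpha$. The fully specified distributions are Gaussian. Finally, Algorithm 1 uses a nominal model fixed in advance, and attaining (10) for a family of nominal models at once is left open.

## 9 Appendix

### 9.1 The role of $\gamma$ through a toy example

For $j=1,\dots,J$, observe

$$y_j=\omega_j+\omega_j'+\nu_j,\qquad y_j'=\omega_j/J+\nu_j'.$$

Place the noises in $\mathcal A$ and the $M=2J$ other variables in $\mathcal B$. The target is $J^{-1}\sum_j\omega_j$, and the estimate is (1). Keep $\gamma\le\delta^2$ fixed and let $J\to\infty$. Here $I\preceq\Sigma_y\preceq4I$. The target has nominal variance $1/J$, so $|L\hat\theta|\le J^{-1/2}\|z\|$.

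Both moduli stay bounded. In (6), each $\omega_j$ has bounded variance because $y_j$ does, so $\rho(t)^2=O(1/J)$. The event in (7) forces $|a_js_j+a_j's_j'|\le2$ and $|a_j|\le2J$. Each $j$ with $|a_j|>2$ at least halves its probability, so there are at most $\log_2(1/u)$ such indices. Hence $\kappa(u)\le3+2\log_2(1/u)$.

Nevertheless $d^*\to\infty$. Let $\tau=\frac12\sqrt{\log J}$, choose $j$ uniformly, and add independent terms $\pm J\tau$ to the nominal $\omega_j$ and $\omega'_j$. The result is a mixture of laws in $\mathcal P$, so (4) applies.

With probability $1/2$ the two signs are opposite. Conditionally on this, the data have $\chi^2$ divergence at most $(\exp(\tau^2)-1)/J\to0$ from the nominal law, while $|e|/\tau\to1$ in probability. A bound with $\mathbb P_0(r>\tau/2)\le\gamma$ would then fail with probability at least $(1-\gamma)/2-o(1)>\alpha$. Thus $d^*\ge\frac14\sqrt{\log J}$ for large $J$.

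### 9.2 Proof of Theorem 1

We begin with three lemmas. Write $f(D)=\operatorname{tr}RDR^\top$ and $\Delta(D)=VDV^\top-I$.

**Lemma 1** *If $0<\rho=\rho(t)<\infty$, some symmetric $Q$ satisfies (8).*

**Proof.** For symmetric $\Delta$ with eigenvalues $\lambda_i$, let

$$\Phi(\Delta)=\max_{X=X^\top,\ \|X\|\le1}\big\{\langle X,\Delta\rangle-\tfrac12\|X\|_F^2\big\}=\sum_i\operatorname{hub}(\lambda_i),$$

where $\operatorname{hub}(x)=x^2/2$ for $|x|\le1$ and $|x|-1/2$ otherwise. The function $\Phi$ is convex and continuous.

For $x\ge-1/2$ we have $x-\log(1+x)\le\min\{x^2,|x|\}\le\operatorname{hub}(2x)$. Hence $\Phi(\Delta(D))<t^2$ implies that $(I+D)/2$ is feasible in (6), and so $f(D)\le2\rho^2$.

The convex set $\{(f(D),\Delta(D)):D\in\mathcal D\}$ is therefore disjoint from the open convex set $(2\rho^2,\infty)\times\{\Phi<t^2\}$. Separation gives $(c,Q_0)\ne0$, with $c\ge0$, such that

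$$c\,f(D)-\langle Q_0,\Delta(D)\rangle\le2c\rho^2-\sup_{\Phi(\Delta)<t^2}\langle Q_0,\Delta\rangle\qquad\forall D\in\mathcal D.$$

The set $\{\Phi<t^2\}$ contains all $\Delta$ with $\|\Delta\|_F\le t$ and all rank-one $\Delta$ of norm $t^2$. So the supremum is at least $\max\{t\|Q_0\|_F,t^2\|Q_0\|\}$. Taking $D=I$ shows that it is at most $2c\rho^2$. Thus $c>0$, and $Q=Q_0/(2c\rho^2)$ satisfies (8). □

In the next two lemmas the $\xi_i$ are independent, and each is either a uniform sign or a standard Gaussian. The symbol $c_0$ denotes universal constants.

**Lemma 2** *Let $X=b_0+\sum_ib_i\xi_i$ satisfy $\mathbb P(|X|\le\ell)\ge u$, with $\ell,u>0$. Let $H$ be the set of sign indices with $|b_i|>\ell$. Then*

$$|H|\le u^{-2},\qquad\sum_{i\ge1,\ i\notin H}b_i^2\le c_0\ell^2/u^2.$$

*If $H$ is empty, then also $\mathbb EX^2\le c_0\ell^2/u^3$.*

**Proof.** Condition on the variables outside $H$. The sign patterns on $H$ for which $|X|\le\ell$ form an antichain. As in [12], Sperner's theorem gives $u\le2^{-|H|}\binom{|H|}{\lfloor|H|/2\rfloor}\le|H|^{-1/2}$.

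Let $\sigma^2$ be the sum of $b_i^2$ over the remaining signs. Their coefficients are at most $\ell$ in absolute value. By the Berry–Esseen theorem, their sum lies in any interval of length $2\ell$ with probability at most $c_0\ell/\sigma$. Hence $\sigma\le c_0\ell/u$. The same bound holds for the Gaussian part, by bounding its density.

If $H$ is empty, Chebyshev's inequality gives $|b_0|\le\ell+(\operatorname{Var}X/u)^{1/2}$, which proves the last claim. □

The third lemma is a variant of the invariance principle of [18]. It uses the Carbery–Wright inequality [6]: a polynomial $p$ of degree at most two in Gaussian variables, with $\mathbb Ep^2=1$, satisfies $\mathbb P(|p|\le w)\le c_0\sqrt w$.

**Lemma 3** *Let $p\not\equiv0$ be a polynomial of degree at most two in the $\xi_i$, written so that it is affine in each sign. If $\mathbb E(\partial_ip)^2\le\ell^2$ for every sign index $i$, then*

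$$\mathbb P(|p|\le\ell)\le c_0\,(\ell^2/\mathbb Ep^2)^{1/9}.$$

**Proof.** We may assume $\mathbb Ep^2=1$ and $0<\ell\le1$. Put $I_i=\mathbb E(\partial_ip)^2$ for sign indices. The orthogonal expansion of $p$ gives $\sum_iI_i\le2$.

Let $w=\ell^{4/9}\ge\ell$. Choose a smooth $\psi$ with values in $[0,1]$, equal to one on $[-w,w]$ and zero outside $[-2w,2w]$, with $|\psi''''|\le c_0w^{-4}$.

Replace the signs by standard Gaussians one at a time. Their first three moments agree, so by Taylor's formula step $i$ changes $\mathbb E\psi(p)$ by at most $c_0w^{-4}\mathbb E(\partial_ip)^4$. Since $\partial_ip$ is affine, its fourth moment is at most $3I_i^2$ at every stage. The total change is therefore at most $c_0w^{-4}\ell^2$.

The replacements preserve $\mathbb Ep^2$. Hence $\mathbb P(|p|\le\ell)\le c_0(\sqrt w+w^{-4}\ell^2)=2c_0\ell^{2/9}$. □

**Proof of Theorem 1.** The proof has three parts: the size of the bound returned by Algorithm 1, its coverage, and the lower bound. In the first two we assume $0<\rho<\infty$, since $\rho=0$ forces $R=0$ and $\rho=\infty$ leaves nothing to prove.

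*Part I: size.* Under $\mathbb P_0$, $z$ is standard Gaussian. We use two standard inequalities [4]:

$$\mathbb P_0\big(\|\Pi_Ez\|>\sqrt{\dim E}+x\big)\le\exp(-x^2/2),$$

$$\mathbb P_0\big(|q(z)|>2\|Q\|_F\sqrt x+2\|Q\|x\big)\le2\exp(-x).$$

Note that $\gamma<1/16$, $t>1$ and $k\ge2$. There are at most $(2/\gamma)^k$ subspaces $\mathcal W_S$, each of dimension at most $4k$. Taking $x=2\sqrt k\,t$, the second condition in (9) fails with probability at most $(2\gamma)^k\le\gamma/2$. Taking $x=3t^2/2$, the first fails with probability at most $2\gamma^{3/2}\le\gamma/2$.

*Part II: coverage.* Here $\lesssim$ and the constants $c_1,c_2,c_3$ depend only on $\alpha$ and $\delta$.

Condition on $\epsilon_{\mathcal F}$ and on the magnitudes $a_i=|\epsilon_i|$, $i\in\mathcal B$. Let $b$ be $\epsilon_{\mathcal F}$ extended by zeros. Put $a_i=1$ on $\mathcal A$ and $w_i=a_iv_i$. Then

$$z=Vb+\sum_{i\in\mathcal A\cup\mathcal B}\xi_iw_i,$$

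with independent $\xi_i$ that are Gaussian on $\mathcal A$ and uniform signs on $\mathcal B$.

Let $\mathcal T$ be the event (9). The bound can fail only on $\mathcal T$, so there is nothing to prove if $\mathbb P(\mathcal T)\le\alpha$. Assume $\mathbb P(\mathcal T)>\alpha$.

*Step 1: the vectors $w_i$, $i\in\mathcal B$, lie near a small subspace.* Choose indices in $\mathcal B$ one after another, requiring each new $w_i$ to be at distance greater than $T$ from the span of the earlier ones.

Suppose $k$ indices can be chosen, and call their set $S$. Fix the variables outside $S$. Two different sign patterns on $S$ give values of $z$ whose difference lies in $\mathcal W_S$. Its norm exceeds $2T$, as one sees from the last index at which the patterns differ. So at most one pattern satisfies (9), and $\mathbb P(\mathcal T)\le2^{-k}\le\alpha$. This is a contradiction.

The selection therefore stops at a set $S_0$ with $|S_0|\le k-1$. With $E=\operatorname{span}\{v_i:i\in S_0\}$,

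$$\|(I-\Pi_E)w_i\|\le T\qquad\text{for all }i\in\mathcal B. \tag{12}$$

*Step 2: only a bounded number of them are large.* For each vector $x$ of an orthonormal basis of $E$, we have $\mathbb P(|x^\top z|\le T)>\alpha$. Apply Lemma 2 to each, and let $H\subseteq\mathcal B$ be the union of the exceptional sets. Then $|H|\le\bar k$. For $s\in\{\pm1\}^H$, write

$$h_s=Vb+\sum_{i\in H}s_iw_i,\qquad z'=\sum_{i\in(\mathcal A\cup\mathcal B)\setminus H}\xi_iw_i.$$

Thus $z=h_{\xi_H}+z'$. Lemma 2 and (12) give

$$\mathbb E\|\Pi_Ez'\|^2\lesssim t^2,\qquad\|w_i\|\le\sqrt k\,T\quad(i\in\mathcal B\setminus H). \tag{13}$$

Let $\mathcal G=\{s:\|\Pi_Eh_s\|\le c_1t\}$. On $\mathcal T$ we have $\|\Pi_Eh_{\xi_H}\|\le T+\|\Pi_Ez'\|$. By Markov's inequality we can choose $c_1$ so that

$$\mathbb P(\mathcal T,\ \xi_H\notin\mathcal G)\le\delta/2. \tag{14}$$

By (12), also

$$\|h_s-h_{s'}\|\le2c_1t+2|H|T\lesssim t\qquad(s,s'\in\mathcal G). \tag{15}$$

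*Step 3: the quadratic form has bounded mean.* By (14), some $s^0\in\mathcal G$ has $\mathbb P(\mathcal T\mid\xi_H=s^0)>\alpha/2$. Put $h=h_{s^0}$ and $Z=h+z'$. Then $Z$ satisfies (9) with probability greater than $\alpha/2$.

Let $x$ be a unit vector in some $\mathcal W_S$. By (13), the sign coefficients of $x^\top Z$ are at most $\sqrt k\,T$ in absolute value. The last claim of Lemma 2, with $\ell=\sqrt k\,T$, therefore applies. By homogeneity,

$$(x^\top h)^2\le\mathbb E(x^\top Z)^2\lesssim t^2\|x\|^2\qquad\text{for all }x\in\bigcup_S\mathcal W_S. \tag{16}$$

Consider $p=q(Z)$, reduced using $\xi_i^2=1$ for signs. For $i\in\mathcal B\setminus H$, we have $\partial_ip=2(Qw_i)^\top(Z-\xi_iw_i)$ and $Qw_i\in\mathcal W_{\{i\}}$. By (16), (13) and $\|Q\|\le t^{-2}$,

$$\mathbb E(\partial_ip)^2\le4\,\mathbb E\big((Qw_i)^\top Z\big)^2\lesssim t^2\|Qw_i\|^2\lesssim1.$$

Since $\mathbb P(|p|\le6)>\alpha/2$, Lemma 3 gives $\mathbb Ep^2\lesssim1$. In particular,

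$$\big|h^\top Qh+\mathbb Eq(z')\big|=|\mathbb Ep|\lesssim1. \tag{17}$$

*Step 4: the remainder causes little error.* Since $PVb=0$, we can write $Ph=x_0+\sum_{i\in H}x_i$, where

$$x_0=P\,\Pi_E\sum_{i\in H}s^0_iw_i,\qquad x_i=s_i^0P(I-\Pi_E)w_i.$$

The vectors $x_0,Qx_0$ lie in $\mathcal W_{S_0}$, and $x_i,Qx_i$ lie in $\mathcal W_{S_0\cup\{i\}}$. So (16) applies to all of them.

By (12), $\|x_i\|\le T$ for $i\in H$. Since $Px_0=x_0$,

$$\|x_0\|^2=x_0^\top h-\sum_{i\in H}x_0^\top x_i\lesssim t\|x_0\|.$$

Hence $\|x_0\|\lesssim t$, and it follows that

$$\|Ph\|\lesssim t,\qquad|(Ph)^\top Qh|\le\sum_{i\in H\cup\{0\}}|(Qx_i)^\top h|\lesssim1. \tag{18}$$

By the definition of $P$, the vector $\bar h=h-Ph$ equals $V\bar b$ for some $\bar b$ supported on $\mathcal F$. From (18) and $\|Q\|\le t^{-2}$ we get $|\bar h^\top Q\bar h-h^\top Qh|\lesssim1$.

Let $\epsilon'$ equal $\bar b$ on $\mathcal F$, zero on $H$, and $a_i\xi_i$ elsewhere. Its second moment matrix $D$ belongs to $\mathcal D$, and (17) gives

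$$\langle Q,\Delta(D)\rangle=\bar h^\top Q\bar h+\mathbb Eq(z')\lesssim1.$$

By (8), $\mathbb E\|R\epsilon'\|^2\lesssim\rho^2$. So for a suitable $c_2$,

$$\mathbb P(\|R\epsilon'\|>c_2\rho)\le\delta/2. \tag{19}$$

*Step 5: the dominant signs are controlled by $\kappa^\circ$.* Let $\zeta_s=a_H\circ s+b-\bar b$, where $a_H\circ s$ is extended by zeros. Then $\epsilon=\zeta_{\xi_H}+\epsilon'$ and $V\zeta_s=(h_s-h)+Ph$. By (15) and (18), $\|V\zeta_s\|\le c_3t$ for every $s\in\mathcal G$.

Apply the definition of $\kappa^\circ$ to the pair $(a_H,b-\bar b)/(c_3t)$. There are finitely many sign patterns, so

$$\mathbb P\big(\xi_H\in\mathcal G,\ \|R\zeta_{\xi_H}\|>c_3t\,\kappa^\circ(\alpha-\delta)\big)<\alpha-\delta. \tag{20}$$

Take $\bar c=\max\{c_2,c_3\}$. Adding (14), (19) and (20) shows that the bound fails with conditional probability at most $\alpha$. Integrating over the magnitudes and $\epsilon_{\mathcal F}$ proves (4).

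*Part III: lower bound.* Let $r$ satisfy (4) and $\mathbb P_0(r>d)\le\gamma$, with $0<d<\infty$. Suppose the law of $z$ has relative entropy at most $xt^2$ from the nominal one. The variational formula for relative entropy, applied to $(t^2/2)\mathbf 1\{r>d\}$, gives

$$\frac{t^2}2\,\mathbb P(r>d)\le xt^2+\log(1+\sqrt\gamma).$$

Since $\sqrt\gamma\le\delta$ and $t^2>\log16$,

$$\mathbb P(r>d)\le2x+3\delta/4. \tag{21}$$

We also use that every centered Gaussian vector $X$ satisfies

$$\mathbb P(\|X\|\le d)\le\mathbb E\exp\Big(\frac12-\frac{\|X\|^2}{2d^2}\Big)\le\frac{2d}{(\mathbb E\|X\|^2)^{1/2}}. \tag{22}$$

Let $D$ be feasible in (6), and take $\epsilon\sim\mathcal N(0,\frac78I+\frac18D)$. This law is in $\mathcal P$. By convexity of $\mathrm{KL}$, (21) applies with $x=1/8$. Together with (4), it gives $\mathbb P(\|e\|\le d)\ge0.3$. Since $\mathbb E\|e\|^2\ge f(D)/8$, (22) gives $d\ge\sqrt{f(D)}/20$. Hence $d\ge\rho(t)/20$.

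Next let $a,b$ and $\tau>0$ satisfy (7) with $u=\alpha+\delta$. Call a sign pattern good if it belongs to the event in (7). For $0\le x\le\sqrt\delta/2$, take

$$\epsilon=g+xt(a\circ s+b),$$

with $g\sim\mathcal N(0,I)$ independent of $s$. This law is also in $\mathcal P$.

Given a good $s$, the law of $z$ has relative entropy at most $\delta t^2/8$. By (21), $\mathbb P(r>d\mid s)\le\delta$. For fixed $g$ and good $s$, the values of $x$ with $\|e\|\le d$ form an interval of length at most $2d/(t\tau)$. Averaging the failure probability over uniform $x$ gives

$$\alpha\ge(\alpha+\delta)\Big(1-\delta-\frac{4d}{t\tau\sqrt\delta}\Big).$$

As $\delta/(\alpha+\delta)\ge2\delta$, this implies $d\ge\delta^{3/2}t\tau/4$. Taking the supremum over $\tau$ and averaging the two lower bounds completes the proof. □

### 9.3 Proof of Theorem 2

Let $D$ be feasible in (6) with $t=1$. Generate $(z_1,e_1)$ from $\epsilon\sim\mathcal N(0,\frac{49}{50}I+\frac1{50}D)$. By convexity and Pinsker's inequality, $z_1$ can be coupled with $z_0\sim\mathcal N(0,I)$ so that $\mathbb P(z_0\ne z_1)\le0.1$.

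Draw $e_0\sim\mathcal N(0,RR^\top)$ independently of these variables. Since $RV^\top=0$, the pair $(z_0,e_0)$ has the nominal law. Use the same auxiliary randomness for the region in both experiments.

With probability at least $0.9-2\alpha-\delta\ge0.15$, the data coincide, both targets are covered, and the diameter is at most $d$. On this event $\|e_1-e_0\|\le d$. The vector $e_1-e_0$ is centered Gaussian with second moment at least $f(D)/50$. Hence (22) gives $d\ge\rho(1)/100$.

For the second bound, take $a,b,\tau$ as in Part III, and $\epsilon=g+x(a\circ s+b)$ with $0\le x\le\delta$. Fix a good $s$. The vectors $z$ and $e$ are then independent. Replacing $z$ by $Vg$ therefore changes the probability that $e\in\Theta(y)-L\hat\theta$ by at most $\delta/2$.

After the replacement, this set does not depend on $x$, and its diameter exceeds $d$ with probability at most $\delta$. When the diameter is at most $d$, the covered values of $x$ have measure at most $d/\tau$. Averaging over $x$ gives

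$$\alpha\ge(\alpha+\delta)\Big(1-\frac{3\delta}2-\frac d{\tau\delta}\Big),$$

and so $d\ge\delta^2\tau/2$. □

### 9.4 Computation of $\kappa^\circ$

Consider $H\subseteq\mathcal B$ with $|H|\le\bar k$, and $\mathcal G\subseteq\{\pm1\}^H$ with $|\mathcal G|\ge u2^{|H|}$. For $x=(a,b)$ with $a$ supported on $H$, define

$$N(x)^2=\sum_{s\in\mathcal G}\|V(a\circ s+b)\|^2,\qquad R_sx=R(a\circ s+b).$$

Each $\Lambda_s=\sup\{\|R_sx\|:N(x)\le1\}$ is obtained from a generalized eigenvalue problem. We claim that $\kappa^\circ(u)$ equals $\max_{H,\mathcal G}\min_{s\in\mathcal G}\Lambda_s$, up to factors depending only on $\bar k$.

A triple $(a,b,\tau)$ whose good patterns form $\mathcal G$ has $N(x)\le|\mathcal G|^{1/2}$. Hence $\tau\le|\mathcal G|^{1/2}\min_s\Lambda_s$.

Conversely, let $0<\tau<\min_s\Lambda_s$, and choose $x_s$ with $N(x_s)\le1$ and $\|R_sx_s\|\ge\tau$. Put $x=\sum_sU_sx_s$, with $U_s$ independent and uniform on $[-1,1]$. Then $N(x)\le|\mathcal G|$. Conditioning on all coefficients but $U_s$ shows that $\|R_sx\|<\tau/(2|\mathcal G|)$ has probability at most $1/(2|\mathcal G|)$. Some realization avoids all these events, so $\kappa^\circ(u)\ge\tau/(2|\mathcal G|^2)$.

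### 9.5 Proof of Corollary 1

Let $a$ have at most $\bar k$ nonzero entries, and suppose $\|V(a\circ s+b)\|\le1$ for some $s$. Applying $P$ and (11) gives $\sum_ia_i^2\|v_i\|^2\le\phi^{-2}$. Consequently $\|Vb\|\le1+\sqrt{\bar k}/\phi$.

The matrix $D_1=\operatorname{diag}(a\circ a)+bb^\top$ thus satisfies $\operatorname{tr}VD_1V^\top\le c/\phi^2$, with $c$ depending only on $\bar k$. Since $\mathrm{KL}(I+X)\le\frac12\operatorname{tr}X$ for $X\succeq0$, the matrix $I+(\phi^2t^2/c)D_1$ is feasible in (6). By the Cauchy–Schwarz inequality,

$$\|R(a\circ s+b)\|^2\le(\bar k+1)f(D_1)\le\frac{c(\bar k+1)\rho(t)^2}{\phi^2t^2}.$$

Hence $t\kappa^\circ(u)\lesssim\rho(t)/\phi$ for all $u>0$, and Theorem 1 applies. □

### 9.6 Proof of Corollary 2

Take $\delta=\alpha/2$ and $t^2=\log n$. Constants may now depend on all the fixed parameters, and $n$ is large.

*Preliminaries.* Let $D$ be feasible in (6), and let $\Pi$ be an orthogonal projection of rank $\ell$. Then

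$$X:=\operatorname{tr}\Pi\Delta(D)\le2t\sqrt\ell+4t^2. \tag{23}$$

Indeed, relative entropy decreases under projection. For $X\ge0$, concavity of the logarithm then gives $t^2\ge\frac\ell2[X/\ell-\log(1+X/\ell)]\ge X^2/(4(\ell+X))$. The case $\ell=1$ shows that every linear function of $y$ has variance $\lesssim t^2$ times its nominal variance.

Put $\Gamma=(A^\top A)^{-1}$ and $W=(\Sigma_\theta+\Gamma)^{-1}=A^\top\Sigma_y^{-1}A$, so that $W\preceq\eta_2nI$. Let $\Sigma_D$ be the covariance of $\theta^0$ under $D$. Applying the last observation to $x^\top\Gamma A^\top y$ gives

$$x^\top\Sigma_Dx\lesssim t^2\,x^\top(\Sigma_\theta+\Gamma)x. \tag{24}$$

Changing $\theta^0$ by $x$ changes $z$ by a vector of squared norm $x^\top Wx$, and changes $\theta^0-\hat\theta$ by $\Gamma Wx$. Moreover,

$$\|\Gamma Wx\|^2\le\|\Gamma\|\,x^\top Wx. \tag{25}$$

*Gaussian $\omega$.* Here $\kappa=0$, and $\rho^2$ is the nominal mean squared error. The $j$th diagonal entry of $\Sigma_{\rm post}=(A^\top A+\Sigma_\theta^{-1})^{-1}$ lies between $(\eta_2n+[\Sigma_\theta^{-1}]_{jj})^{-1}$ and $\min\{\Gamma_{jj},\lambda\beta^j\}$. Since $[\Sigma_\theta^{-1}]_{jj}\lesssim\beta^{-j}$, it has order $\min\{1/n,\beta^j\}$. This gives the first column. It also gives $\operatorname{tr}W\Sigma_\theta=\operatorname{tr}A^\top A\Sigma_{\rm post}\lesssim\log n$.

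*Cancellation modulus.* In the other two columns, (25) gives $\kappa(u)\lesssim n^{-1/2}$ for all $u$. For $j>K$,

$$|[\Sigma_\theta W]_{jj}|\le([\Sigma_\theta]_{jj}W_{jj})^{1/2}\le1/2,\qquad\text{so}\qquad[\Gamma W]_{jj}\ge1/2.$$

Give the increments $j-1$ and $j$ unit magnitude. With probability $1/2$ their signs are opposite, and they produce a unit spike at lag $j$. For arbitrary $\omega$ the spike can be chosen deterministically. Hence $\kappa(1/2)\gtrsim n^{-1/2}$ for both targets. The cancellation terms in (10) therefore have order $\sqrt{\log n/n}$.

*One coefficient.* Apply (24) to the $j$th column of $W\Gamma$. Since $\Gamma W\Gamma\preceq\Gamma$, the contribution of $\omega$ to the error variance is $\lesssim t^2/n$. The noise contributes at most the nominal error variance. This completes the second row.

For symmetric $\omega$, let $x$ be the indicator of $\{K+1,\dots,j\}$. Independence of the increments gives $x^\top\Sigma_Dx\ge(j-K)^2[\Sigma_D]_{jj}$. By (24), $[\Sigma_D]_{jj}\lesssim t^2/(n(j-K))$. Also $\hat\theta_j$ has variance $\lesssim t^2\lambda\beta^j\le t^2/n^2$. This proves the last assertion of the corollary.

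*Whole response.* By (25),

$$\rho^2\lesssim\frac1n\Big(\log n+\sup_D\operatorname{tr}W\Sigma_D\Big), \tag{26}$$

where the supremum is over feasible $D$.

For arbitrary $\omega$, apply (23) to the range of $\Sigma_y^{-1/2}A$. It gives $\operatorname{tr}W\Sigma_D\lesssim\log n+t\sqrt m\lesssim t\sqrt m$. Conversely, $\Sigma_D=\Sigma_\theta+xI$ with $x=t/(\eta_2n\sqrt m)$ is feasible, because $\Delta(D)$ then has rank at most $m$ and eigenvalues in $[0,t/\sqrt m]$. Thus

$$\rho^2\ge x\|\Gamma W\|_F^2\ge x(m-K)/4\gtrsim t\sqrt m/n.$$

For symmetric $\omega$, let $\mathbf 1_j$ be the indicator of $\{1,\dots,j\}$. The columns of $V$ indexed by $\mathcal B$ are multiples of $\Sigma_y^{-1/2}A\mathbf 1_j$. Put $\eta=\eta_1/(4\eta_2)$. Let $\mathcal S$ be spanned by the $\mathbf 1_j$ with $j\le K$ or $j=K+\lceil(1+\eta)^l\rceil\le m$ for an integer $l\ge0$. Its dimension is $\lesssim\log n$.

For $j>K$, some $x\in\mathcal S$ has $\|\mathbf 1_j-x\|^2\le\eta(j-K)$. Hence

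$$(\mathbf 1_j-x)^\top W(\mathbf 1_j-x)\le\eta_1n(j-K)/4.$$

On the other hand, the Cauchy–Schwarz inequality against the indicator of $\{K+1,\dots,j\}$ gives

$$\mathbf 1_j^\top W\mathbf 1_j\ge\frac{j-K}{\|\Gamma\|+n^{-2}}\ge\eta_1n(j-K)/2.$$

So the projection $\Pi$ onto $\Sigma_y^{-1/2}A\mathcal S$ keeps at least half of $\|v_i\|^2$ for every $i\in\mathcal B$. By (23),

$$\operatorname{tr}W\Sigma_D=\sum_{i\in\mathcal B}D_{ii}\|v_i\|^2\le2\operatorname{tr}\Pi VDV^\top\lesssim\log n.$$

Inserting this in (26) and applying Theorem 1 gives the remaining entry of the table. □
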